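# Effective Domains of M-convex and L-convex Functions over the Real Space

Claude

*Autonomous unpublished manuscript*

### — Sets That Cannot Occur and Sets That Force Rapid Growth —

**Abstract**

Murota–Shioura (2002) defined M-convexity and L-convexity for closed proper convex functions and observed that the effective domain of such a function need not be closed. We study which sets occur as effective domains, and how fast a function must grow near the boundary points missing from its domain. Every nonempty set satisfying the two axioms of L-convex sets, closed or not, is the effective domain of an L-convex function of at most logarithmic growth. The effective domain of an M-convex function is an increasing union of base polyhedra, but the converse holds in $\mathbf R^n$ if and only if $n\le3$. Furthermore, for each $m\ge1$ we construct a bounded effective domain in dimension $O(\log(m+1))$ such that every M-convex function with exactly this domain grows at least like the $r$-th power of the reciprocal distance to the missing boundary, where $r=1/\log_2(1+2^{-m})-1$. This exponent is attained. Thus a domain alone can force an exponent that is doubly exponential in the dimension.

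**Keywords:** discrete convex analysis, base polyhedron, submodular function, effective domain, barrier function.

## 1 Introduction

M-convex and L-convex functions are the two basic function classes of discrete convex analysis [6]. Murota–Shioura [8] carried them over to general convex functions of real variables and proved that the two classes are conjugate. In this generality a function may tend to $+\infty$ along part of the boundary of its effective domain, as the delay on a congested arc does. The domain then fails to be closed [8, Remarks 3.5 and 4.6]. This paper examines how far the description of effective domains given in [8] can be improved.

A closed proper convex function $f:\mathbf R^n\to\mathbf R\cup\{+\infty\}$ is *M-convex* if it satisfies

**(M-EXC)** For $x,y\in\operatorname{dom}f$ and $i$ with $x(i)>y(i)$, there exist $j$ with $x(j)<y(j)$ and $\alpha_0>0$ such that
$$f(x)+f(y)\ge f(x-\alpha(\chi_i-\chi_j))+f(y+\alpha(\chi_i-\chi_j))\qquad(0\le\alpha\le\alpha_0),$$

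where $\chi_i$ is the $i$-th unit vector. A closed proper convex function $g$ is *L-convex* if it satisfies

**(LF1)** $g(p)+g(q)\ge g(p\wedge q)+g(p\vee q)$ for all $p,q$,

**(LF2)** $g(p+t\mathbf 1)=g(p)+t\kappa$ for all $p$ and $t\in\mathbf R$, with a constant $\kappa$.

A set is M-convex or L-convex if its indicator function is. Such sets are closed, and M-convex sets are exactly base polyhedra.

By [8, Prop. 4.2], the effective domain $D$ of an L-convex function satisfies

**(LS1)** $p,q\in D\Rightarrow p\wedge q,\ p\vee q\in D$,  **(LS2)** $p\in D\Rightarrow p+t\mathbf 1\in D$ $(t\in\mathbf R)$.

By [8, Prop. 3.2], the effective domain of an M-convex function satisfies the set version of (M-EXC). Later, Murota–Shioura [9] showed that the closures of these domains are L-convex and M-convex polyhedra, respectively, and Murota [7] established approximation by polyhedral functions of the same class. These results do not determine which boundary points can be missing, or how the function must behave near them.

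For $D\subseteq\mathbf R^n$ and $x\in D$, let $d(x)$ be the distance from $x$ to $\overline D\setminus D$, with $d(x)=+\infty$ if $D$ is closed. For L-convex functions, the necessary condition of [8] is sufficient.

**Theorem 1.1.** *A nonempty set $D\subseteq\mathbf R^n$ is the effective domain of an L-convex function if and only if it satisfies* (LS1) *and* (LS2). *The function $g$ can then be chosen so that $g(p)\le C\log^+(1/d(p))+C$ on $D$, for a constant $C$.*

For M-convex functions we prove a stronger necessary condition than that of [8], and determine the dimensions in which it is sufficient.

**Theorem 1.2.**
(i) *The effective domain of an M-convex function is the union of an increasing sequence of M-convex sets.*
(ii) *If $n\le3$, every such union in $\mathbf R^n$ is the effective domain of an M-convex function.*
(iii) *If $n\ge4$, some bounded union of this kind in $\mathbf R^n$ is not the effective domain of any M-convex function.*

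Every finite subset of the set in (iii) lies in an M-convex subset of it. Hence no exchange axiom can characterize the effective domains of M-convex functions (Remark 4.5).

Our main result says that a set which does occur may prescribe the rate of growth.

**Theorem 1.3.** *Let $m$ be a positive integer and put*
$$r=\frac1{\log_2(1+2^{-m})}-1\quad(>2^m\ln2-1).$$
*There is a bounded, non-closed set $D\subseteq\mathbf R^n$ with $n=O(\log(m+1))$, defined by finitely many strict and non-strict linear inequalities with integer coefficients, that has the following properties.*

(i) *Some M-convex function $f$ satisfies $\operatorname{dom}f=D$ and $f(x)\le C\,d(x)^{-r}$ on $D$, for a constant $C$.*

(ii) *Every M-convex function $f$ with $\operatorname{dom}f=D$ satisfies $f(x)\ge c\,d(x)^{-r}-C$ on $D$, for constants $c>0$ and $C$ depending on $f$.*

The usual logarithmic barrier for the strict inequalities gives a closed convex function with domain $D$. The lower bound is therefore caused by (M-EXC). We do not obtain a complete characterization of the effective domains of M-convex functions for $n\ge4$.

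The proofs use the conjugacy theorem of [8]. Tight submodular inequalities describing $\overline D$ turn into functional inequalities for the conjugate function, and these inequalities relate different scales. Deriving functional relations from tight inequalities is familiar from the theory of cut-generating functions [1]. Sums of elementary submodular inequalities serve as certificates of non-extendability in [2, 10]. In Section 5 we also use a device from Seshadhri–Vondrák [10], which encodes a monotone function as the marginal value of an additional element.

Section 2 collects notation and known results. Sections 3, 4 and 5 prove Theorems 1.1, 1.2 and 1.3, respectively.

## 2 Preliminaries

### 2.1 Notation and Definitions

Let $N$ be a ground set with $n$ elements. For $X\subseteq N$, we write $\chi_X$ for its characteristic vector, $x(X)=\sum_{i\in X}x(i)$, $X+i=X\cup\{i\}$ and $X-i=X\setminus\{i\}$. The conjugate of $f$ is $f^\bullet(p)=\sup_x\{\langle p,x\rangle-f(x)\}$.

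A submodular function $\rho:2^N\to\mathbf R\cup\{+\infty\}$ is always assumed to satisfy $\rho(\emptyset)=0$ and $\rho(N)<+\infty$. For $\mathcal S\subseteq\operatorname{dom}\rho$, put
$$s_X(x)=\rho(X)-x(X),\qquad \mathrm B(\rho)=\{x\mid s_N(x)=0,\ s_X(x)\ge0\ (X\subseteq N)\},$$
$$\mathrm B(\rho,\mathcal S)=\{x\in\mathrm B(\rho)\mid s_X(x)>0\ (X\in\mathcal S)\}.$$

Two sets $X,Y\in\operatorname{dom}\rho$ form a *modular pair* if $\rho(X)+\rho(Y)=\rho(X\cap Y)+\rho(X\cup Y)$. Nested sets always do.

For distinct $i,j\notin W$, the *square* $(W;i,j)$ has *middle sets* $W+i$ and $W+j$, and *defect*
$$\rho(W+i)+\rho(W+j)-\rho(W)-\rho(W+i+j).$$
A finite-valued set function is submodular if and only if all defects are nonnegative. Likewise, $g:\mathbf Z^n\to\mathbf R$ is submodular if and only if
$$g(p+\chi_i)+g(p+\chi_j)\ge g(p)+g(p+\chi_i+\chi_j)\qquad(p\in\mathbf Z^n,\ i\ne j).\tag{2.1}$$

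Each $p\in\mathbf R^n$ has a unique expression
$$p=t\mathbf 1+\sum_X\tau_X(p)\chi_X,\tag{2.2}$$
where $\tau(p)\ge0$ is supported on a chain of nonempty proper subsets of $N$. The *Lovász extension* of $\rho$ is $g_\rho(p)=t\rho(N)+\sum_X\tau_X(p)\rho(X)$.

### 2.2 Known Results

**Theorem 2.1.**
(i) [8, Th. 5.2] *Conjugation is a bijection between M-convex and L-convex functions.*

(ii) ([8, Sec. 3.1], [3]) *The M-convex sets are the sets $\mathrm B(\rho)$ with $\rho$ submodular. For $X\in\operatorname{dom}\rho$, the maximum of $x(X)$ over $\mathrm B(\rho)$ is $\rho(X)$.*

(iii) [8, Prop. 3.2] *The sum $x(N)$ is constant on the effective domain of an M-convex function.*

(iv) [8, Ths. 4.3 and 4.9] *A set with* (LS1) *and* (LS2) *is convex. A function with* (LF1) *and* (LF2) *is mid-point convex.*

(v) [8, Example 2.4] *Let $\varphi_i$ and $\varphi_{ij}$ be closed proper convex functions of one variable. The restriction of $\sum_i\varphi_i(x(i))$ to a hyperplane $x(N)=\mathrm{const}$ is M-convex, and $\sum_{i,j}\varphi_{ij}(p(j)-p(i))$ is L-convex, provided that their effective domains are nonempty.*

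**Theorem 2.2** (Hoffman [4]). *For a feasible finite system of linear equations and non-strict inequalities, the distance from any point to the solution set is at most a constant times the largest violation at that point.*

Suppose that a nonempty set $D$ is defined by finitely many linear inequalities, and that each strict one becomes an equality somewhere on $\overline D$. Applying Theorem 2.2 to the corresponding faces of $\overline D$ gives the following fact:

$$d(x)\text{ is within constant factors of the least slack of a strict inequality at }x\in D.\tag{2.3}$$

For a nonempty interval $J\subseteq\mathbf R$, define $\varphi_J(t)=\sum_e\log^+(1/|t-e|)$ for $t\in J$, where $e$ runs over the finite endpoints of $J$ that do not belong to $J$. Put $\varphi_J=+\infty$ outside $J$. This is a closed proper convex function with effective domain $J$.

## 3 Effective Domains of L-convex Functions

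The argument below adapts the proof of [8, Th. 4.7 (i)] to sets that are not closed.

*Proof of Theorem 1.1.* Necessity is immediate from (LF1) and (LF2).

Suppose that $D$ satisfies (LS1) and (LS2). By Theorem 2.1 (iv), $J_{ij}=\{p(j)-p(i)\mid p\in D\}$ is an interval. Let $q$ satisfy $q(j)-q(i)\in J_{ij}$ for all $i,j$. By (LS2), there is $p^{ij}\in D$ that agrees with $q$ in coordinates $i$ and $j$. The vector $\bigvee_jp^{ij}$ is at least $q$ and agrees with $q$ in coordinate $i$. Hence $q=\bigwedge_i\bigvee_jp^{ij}\in D$.

It follows that $g(p)=\sum_{i,j}\varphi_{J_{ij}}(p(j)-p(i))$ has effective domain $D$. It is L-convex by Theorem 2.1 (v), and the growth bound follows from (2.3). □

## 4 Effective Domains of M-convex Functions

### 4.1 A Necessary Condition

Let $f$ be M-convex and $D=\operatorname{dom}f$. Adding an affine function changes neither $D$ nor M-convexity, so we assume $\inf f=0$. Put
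$$g=f^\bullet,\qquad \rho(X)=\sup\{x(X)\mid x\in D\}.$$
For $x\in D$ and $t>0$ we have $t\,x(X)-f(x)\le g(t\chi_X)\le t\rho(X)$. Therefore
$$\rho(X)=\lim_{t\to\infty}g(t\chi_X)/t,\tag{4.1}$$
and $\rho$ is submodular by (LF1) for $g$.

For $X_1\subseteq\dots\subseteq X_k$ in $\operatorname{dom}\rho$ and $t_1,\dots,t_k\ge0$, define
$$H\Big(\sum_lt_lX_l\Big)=\sum_lt_l\rho(X_l)-g\Big(\sum_lt_l\chi_{X_l}\Big)=\inf_{x\in D}\Big\{f(x)+\sum_lt_ls_{X_l}(x)\Big\}.\tag{4.2}$$
This value is finite and nonnegative, and it is concave and nondecreasing in each $t_l$. Terms with $X_l\in\{\emptyset,N\}$ may be dropped, and terms with equal sets may be merged.

We write $h_X(t)=H(tX)$. Then $h_X(0)=0$, and $h_X(t)/t\to0$ by (4.1).

**Lemma 4.1.** *Let $X_1\subseteq\dots\subseteq X_k$ and $Y_1\subseteq\dots\subseteq Y_k$, where each $(X_l,Y_l)$ is a modular pair. Then*
$$H\Big(\sum t_lX_l\Big)+H\Big(\sum t_lY_l\Big)\le H\Big(\sum t_l(X_l\cap Y_l)\Big)+H\Big(\sum t_l(X_l\cup Y_l)\Big).$$
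*In particular, every modular pair $(X,Y)$ satisfies*
$$h_X+h_Y\le h_{X\cap Y}+h_{X\cup Y}.\tag{4.3}$$

*Proof.* Since both sequences are increasing, the meet and the join of $\sum t_l\chi_{X_l}$ and $\sum t_l\chi_{Y_l}$ are $\sum t_l\chi_{X_l\cap Y_l}$ and $\sum t_l\chi_{X_l\cup Y_l}$. Apply (LF1) to $g$. The terms involving $\rho$ cancel. □

Let $\mathcal S=\{X\in\operatorname{dom}\rho\mid h_X\text{ is unbounded}\}$. The next theorem contains Theorem 1.2 (i).

**Theorem 4.2.**
(i) *$D=\mathrm B(\rho,\mathcal S)$.*
(ii) *$D$ is the union of an increasing sequence of M-convex sets.*
(iii) *A set $X\in\operatorname{dom}\rho$ belongs to $\mathcal S$ if and only if $s_X(x)>0$ for all $x\in D$. In particular, $\rho$ and $\mathcal S$ depend only on $D$.*

*Proof.* (i) If $x\in D$ and $s_X(x)=0$, then $h_X\le f(x)$. Hence $D\subseteq\mathrm B(\rho,\mathcal S)$.

For the reverse inclusion, let $p'\ge\mathbf 0$ vanish outside $X$, and let $t\ge0$. The property (LF1) for $p'+t\chi_X$ and $t\mathbf 1$, together with (LF2) and $g(\mathbf 0)=0$, gives
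$$g(p'+t\chi_X)\ge g(p')+g(t\chi_X).$$
Apply this repeatedly to (2.2), removing the largest set each time. For $x\in\mathrm B(\rho,\mathcal S)$ we obtain
$$f(x)=\sup_p\{\langle p,x\rangle-g(p)\}\le\sum_{X\subseteq N}\ \sup_{t\ge0}\{t\,x(X)-g(t\chi_X)\}.$$
If $x(X)<\rho(X)$, some $y\in D$ has $y(X)\ge x(X)$, and the term for $X$ is at most $f(y)$. If $x(X)=\rho(X)$, then $X\notin\mathcal S$ and the term equals $\sup h_X<+\infty$. Thus $x\in D$.

(ii) Consider the following linear system in $\sigma\in\mathbf R^{\operatorname{dom}\rho}$:
$$\sigma(X)+\sigma(Y)\le\sigma(X\cap Y)+\sigma(X\cup Y)\ \text{ for modular pairs }(X,Y),\qquad\sigma(X)=0\ \text{ for }X\notin\mathcal S.$$
It has the solution $0$. By (4.3), the vector $(h_X(t))_X$ violates it by an amount bounded independently of $t$. By Theorem 2.2, this vector lies within a bounded distance of a solution. Taking $t$ large gives a solution $\sigma$ that is positive on $\mathcal S$.

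For small $\varepsilon>0$ the function $\rho-\varepsilon\sigma$ is submodular. The sets $\mathrm B(\rho-\varepsilon\sigma)$ increase to $\mathrm B(\rho,\mathcal S)$ as $\varepsilon\downarrow0$.

(iii) If $X\notin\mathcal S$, then $s_X$ vanishes at some point of $\mathrm B(\rho-\varepsilon\sigma)\subseteq D$, by Theorem 2.1 (ii). The other implication is contained in (i). □

*Proof of Theorem 1.2 (ii).* For $n\le3$, every nonempty proper subset of $N$ is a singleton or the complement of one. Hence an M-convex set is the intersection of a hyperplane $x(N)=\mathrm{const}$ with the product of its coordinate projections. An increasing union of such sets has the same form, with intervals $J_i$ that need not be closed. Apply Theorem 2.1 (v) to the functions $\varphi_{J_i}$. □

### 4.2 A Counterexample in Four Variables

Theorem 4.2 (ii) used only the case $k=1$ of Lemma 4.1. Longer chains give further restrictions.

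We write $A\lesssim B$ if $A-B$ is bounded above by a constant independent of the parameters $s,t\ge0$.

**Lemma 4.3.** *Let $X\subseteq X'$, and suppose that all sets below belong to $\operatorname{dom}\rho$.*

(i) *If $X\subseteq R\subseteq X'$ and $R\notin\mathcal S$, then*
$$h_X(s)+h_{X'}(t)\lesssim H(sX+tX').$$

(ii) *If $X\subseteq P$, the pair $(X',P)$ is modular, and $X'\cup P\notin\mathcal S$, then*
$$H(sX+tX')\lesssim H(sX+t(X'\cap P)).$$

(iii) *If $Q\subseteq X'$, the pair $(X,Q)$ is modular, and $X\cap Q\notin\mathcal S$, then*
$$H(sX+tX')\lesssim H(s(X\cup Q)+tX').$$

*Proof.* We use Lemma 4.1 with weights $(s,t)$.

(i) The sequences $(X,N)$ and $(R,X')$ give
$$h_X(s)+H(sR+tX')\le H(sX+tX')+h_R(s).$$
Here $H(sR+tX')\ge h_{X'}(t)$, and $h_R$ is bounded.

(ii) For any $Y\subseteq Y'$, the sequences $(Y,Y')$ and $(\emptyset,N)$ give $H(sY+tY')\le h_Y(s)+h_{Y'}(t)$. Combining this with the inequality for $(X,X')$ and $(P,P)$, we get
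$$H(sX+tX')+h_P(s+t)\le H(sX+t(X'\cap P))+h_P(s)+h_{X'\cup P}(t).$$
Now $h_P(s)\le h_P(s+t)$, and $h_{X'\cup P}$ is bounded.

(iii) In the same way, the sequences $(X,X')$ and $(Q,Q)$ give
$$H(sX+tX')+h_Q(s+t)\le h_{X\cap Q}(s)+h_Q(t)+H(s(X\cup Q)+tX').\qquad\square$$

**Example 4.4.** Let $N=\{1,2,3,4\}$, and write sets as strings of digits. Put
$$\rho(\emptyset)=\rho(N)=0,\qquad\rho(24)=\rho(34)=2,\qquad\rho(X)=1\ \text{ otherwise},$$
and let $\mathcal S=\{1,\,12,\,123\}$. Then $\mathrm B(\rho,\mathcal S)$ consists of the points $x\in[-1,1]^4$ with $x(N)=0$ and
$$x_1+x_3\le1,\qquad x_1+x_4\le1,\qquad x_2+x_3\le1,$$
$$x_1<1,\qquad x_1+x_2<1,\qquad x_1+x_2+x_3<1.$$
It is an octahedron with four corners cut off and three facets removed. □

*Proof of Theorem 1.2 (iii).* It suffices to treat $n=4$, since further coordinates can be fixed at zero. Let $D=\mathrm B(\rho,\mathcal S)$ be as in Example 4.4.

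Every defect of $\rho$ has the form $2-\rho(ij)$ or $\rho(ij)+\rho(ik)-2$, so $\rho$ is submodular. Let $\sigma$ equal $1$ on $\mathcal S$ and $0$ elsewhere, and let $0<\varepsilon\le1$. Subtracting $\varepsilon\sigma$ can lower a defect only if a middle set lies in $\mathcal S$, and then by at most $\varepsilon$. There are two cases.

- If a middle set is $1$ or $123$, or the middle sets are $12$ and $24$, the original defect is $1$.
- If the middle sets are $12$ and one of $13,14,23$, their intersection or their union lies in $\mathcal S$. The defect then does not decrease.

Hence $\rho-\varepsilon\sigma$ is submodular, and $D$ is the increasing union of the M-convex sets $\mathrm B(\rho-\varepsilon\sigma)$. Moreover, $\sup_{x\in D}x(X)=\rho(X)$, and this supremum is attained exactly when $X\notin\mathcal S$.

Assume that $D=\operatorname{dom}f$ for an M-convex function $f$. By Theorem 4.2 (iii), $\rho$ and $\mathcal S$ are those associated with $f$ in Section 4.1. Put $Y_1=1$, $Y_2=12$ and $Y_3=123$. Lemma 4.1 for $(Y_1,Y_2,Y_3)$ and $(\emptyset,Y_2,N)$, with weights $(s,t,s)$, gives
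$$H(sY_1+tY_2+sY_3)+h_{Y_2}(t)\le H(sY_1+tY_2)+H(tY_2+sY_3).$$
The three parts of Lemma 4.3, with $R=13$, $P=14$ and $Q=23$, give
$$h_{Y_1}(s)+h_{Y_3}(s)\lesssim H(sY_1+sY_3)\le H(sY_1+tY_2+sY_3),$$
$$H(sY_1+tY_2)\lesssim h_{Y_1}(s+t),\qquad H(tY_2+sY_3)\lesssim h_{Y_3}(s+t).$$
Combining these inequalities and using concavity, we obtain
$$h_{Y_2}(t)\lesssim\{h_{Y_1}(s+t)-h_{Y_1}(s)\}+\{h_{Y_3}(s+t)-h_{Y_3}(s)\}\le\frac ts\{h_{Y_1}(s)+h_{Y_3}(s)\}.$$
For fixed $t$, the right-hand side tends to $0$ as $s\to\infty$. Thus $h_{Y_2}$ is bounded, which contradicts $Y_2\in\mathcal S$. □

**Remark 4.5.** An exchange axiom asserts that, given finitely many points of a set, the set contains certain further points, possibly after a choice of indices and step lengths. Any assertion of this form that holds for all M-convex sets also holds for their increasing unions. It therefore cannot distinguish Example 4.4 from the effective domains of M-convex functions. □

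## 5 Growth Forced by the Effective Domain

This section proves Theorem 1.3. Put $q=2^m$, and define $\gamma\in(0,1)$ by
$$2^{1-\gamma}q=q+1.\tag{5.1}$$
Then $r=\gamma/(1-\gamma)$. We construct a domain that forces $2q\,h(t)\lesssim(q+1)\,h(2t)$ for an unbounded function $h=h_X$. The power $t^\gamma$ satisfies this relation with equality.

### 5.1 Construction of the Domain

**Blocks.** A *block* $\alpha$ assigns a label $\lambda_\alpha(T)$ to each subset $T$ of a fixed two-element set $\{a,b\}$. We use the following $2m+2$ blocks.

| Type | $\emptyset$ | $\{a\}$ | $\{b\}$ | $\{a,b\}$ | Number of blocks |
|---|---|---|---|---|---|
| I | $0$ | $v$ | $v$ | $2v$ | one for each $v=1,2,4,\dots,q/2$ |
| II | $v$ | $2v$ | $0$ | $v$ | one for each $v=1,2,4,\dots,q/2$ |
| II | $1$ | $q+1$ | $0$ | $q$ | one |
| III | $q$ | $q+1$ | $0$ | $q$ | one, denoted by $\alpha_0$ |

A *port* is a pair $(\alpha,T)$ with positive label. Each positive label occurs in at most four blocks, so each block shares a positive label with at most nine others. Color the blocks with ten colors so that blocks sharing a positive label have different colors. Let $Z$ be the set of the forty pairs (color, subset of $\{a,b\}$), and put $z(\alpha,T)=(\text{color of }\alpha,\ T)\in Z$.

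Choose subsets $E_\alpha$ of a set $E$ so that no $E_\alpha$ is contained in the union of four or fewer of the others. Such a family is a superimposed code [5], and $|E|=O(\log(m+1))$ suffices. Indeed, independent uniformly random subsets fail with probability at most $(2m+2)^5(31/32)^{|E|}$.

**Cells.** Let $I$ be the disjoint union of $E$, $Z$ and $\{a,b,y\}$, where $y$ is a new element. Put
$$Y(\alpha,T)=E_\alpha\cup T\cup\{y\},$$
and, for a port $(\alpha,T)$,
$$V(\alpha,T)=E_\alpha\cup T\cup\{z(\alpha,T)\}.$$
For a positive label $v$, let $U_v$ be the union of the sets $V(\pi)$ over the ports $\pi$ with label $v$. Define
$$\mathcal G_\alpha=\{Y(\alpha,T')\mid T'\subseteq\{a,b\}\}\ \cup\ \{Y(\alpha,T')+z(\alpha,T)\mid(\alpha,T)\text{ a port},\ T'\subseteq T\},$$
$$\mathcal F_v=\{S\mid V(\pi)\subseteq S\subseteq U_v\text{ for some port }\pi\text{ with label }v\}.$$

The *cells* are the families $\mathcal G_\alpha$, the families $\mathcal F_v$, and the pairs $\{V(\pi),V(\pi)+y\}$ for ports $\pi$. Each cell is a union of intervals of $2^I$ with a common bottom or a common top. Hence each cell is *order-convex*: it contains every set lying between two of its members.

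**Lemma 5.1.** *Two distinct cells have at most one common member. For any chain in $2^I$, the members of the chain that belong to cells all belong to a single cell.*

*Proof.* Members of different families $\mathcal G_\alpha$ are incomparable, because the sets $E_\alpha$ are.

Suppose that $V(\alpha,T)\subseteq U_v$. By the choice of the sets $E_\alpha$, the label $v$ occurs in $\alpha$. Also, $z(\alpha,T)=z(\alpha',T')$ for some port $(\alpha',T')$ with label $v$. The coloring forces $(\alpha',T')=(\alpha,T)$, so $(\alpha,T)$ has label $v$. It follows that members of different families $\mathcal F_v$ are incomparable.

Finally, let $S\in\mathcal F_v$ and $S'\in\mathcal G_\alpha$ be comparable. Since $y\in S'\setminus S$, we have $V(\alpha',T)\subseteq S\subset S'$ for a port $(\alpha',T)$ with label $v$. This forces $\alpha'=\alpha$ and $S'=Y(\alpha,T')+z(\alpha,T)$ with $T\subseteq T'\subseteq T$. Thus $S=V(\alpha,T)$ and $S'=S+y$. Both assertions follow. □

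Define the label of a set $S\subseteq I$ by
$$\lambda(S)=\begin{cases}\lambda_\alpha(S\cap\{a,b\})&(S\in\mathcal G_\alpha),\\ v&(S\in\mathcal F_v),\\ 0&(\text{otherwise}).\end{cases}$$

**Links.** A *link* is a pair $(S,S+i)$, with $i\in I\setminus S$, whose two sets have the same positive label. We note two properties.

(L1) The sets with a given positive label $v$ are connected by links. Every member of $\mathcal F_v$ is connected to $U_v$ within $\mathcal F_v$. The set $V(\pi)+y$ is linked to both $V(\pi)$ and $Y(\pi)$. A set $Y(\alpha,T')+z(\alpha,T)$ with positive label is linked to $Y(\alpha,T')$.

(L2) The two sets of a link inside $\mathcal G_\alpha$ differ by an element of $Z$, as the table shows. Consequently, no set $Y(\alpha,T)$ is the larger set of a link.

Let $\mathcal E^+$ consist of all links and the pair $(Y(\alpha_0,\emptyset),Y(\alpha_0,\{a\}))$. Let $\mathcal E^-$ consist of all links and the pair $(Y(\alpha_0,\{a\}),Y(\alpha_0,\{a,b\}))$.

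**The submodular function.** Let $N=I\cup I^+\cup I^-$, where $I^\pm=\{i^\pm\mid i\in I\}$ are two disjoint copies of $I$. Thus $n=3|I|=O(\log(m+1))$.

**Lemma 5.2.** *There is an integer-valued submodular function $\rho$ on $2^N$ whose squares of defect zero are exactly the following:*

(a) *$(W;i,i^+)$ with $(W\cap I,\,(W\cap I)+i)\in\mathcal E^+$;*

(b) *$(W;i,i^-)$ with $(W\cap I,\,(W\cap I)+i)\in\mathcal E^-$;*

(c) *$(W;a,b)$ with $W\cap I=Y(\alpha,\emptyset)$ for a block $\alpha$ of type* I *or* II.

*Proof.* Write $[\,\cdot\,]$ for the value $1$ or $0$ according as a condition holds or not. For $i\in I$ and $S\subseteq I$, put
$$\mu_i^\pm(S)=-2|S-i|-[i\in S]+[\,i\in S\text{ and }(S-i,S)\in\mathcal E^\pm\,].$$
For $j\in I\setminus S$ we have $\mu_i^\pm(S)\ge\mu_i^\pm(S+j)$, with equality exactly when $j=i$ and $(S,S+i)\in\mathcal E^\pm$.

Put $\omega(S)=0$ if $S\setminus\{a,b\}=Y(\alpha,\emptyset)$ for a block of type I or II, and $\omega(S)=1$ otherwise. For $X\subseteq N$ and $S=X\cap I$, define
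$$\rho(X)=\sum_{i^+\in X}\mu_i^+(S)+\sum_{i^-\in X}\mu_i^-(S)-M\omega(S)[a,b\in S]-M'\left\{\binom{|S|}2-[a,b\in S]+\binom{|X\setminus I|}2\right\},$$
where $M$ and $M'$ are positive integers.

For $j\in I$, the defect of $(W;j,i^\pm)$ is $\mu_i^\pm(W\cap I)-\mu_i^\pm((W\cap I)+j)$. This accounts for (a) and (b).

The defect of $(W;a,b)$ is $M\omega(W\cap I)$ plus a contribution from the functions $\mu_i^\pm$. In case (c), the last term in the definition of $\mu_i^\pm$ vanishes on all four sets by (L2), so the defect is zero. In the other cases it is positive once $M$ is large.

Every remaining square has both of its elements in $I$ or both outside $I$. Its defect is $M'$ plus a quantity independent of $M'$, and is positive once $M'$ is large. □

For $S\subseteq I$, write $\widetilde S=S\cup I^+$. We transfer cells and labels to $2^N$ through $S\mapsto\widetilde S$, and give label $0$ to all other subsets of $N$. The cells remain order-convex, and they contain neither $\emptyset$ nor $N$. Finally, put
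$$\mathcal S=\{X\subseteq N\mid\lambda(X)>0\},\qquad D=\mathrm B(\rho,\mathcal S).$$
The set $D$ is bounded because $\rho$ is finite-valued.

### 5.2 The Upper Bound

We construct the conjugate of the required function, first on $\mathbf Z^n$.

Let $\tau\ge0$ be a weight vector supported on a chain in $2^N$. Choose a cell for this chain as in Lemma 5.1, and define $\Psi(\tau)$ as follows.

If the cell is $\mathcal F_v$, or a pair with label $v$, put $\Psi(\tau)=vw^\gamma$, where $w$ is the total weight on the cell.

If the cell is $\mathcal G_\alpha$, let $w_\emptyset,w_a,w_b,w_{ab}$ be the total weights on its members whose intersections with $\{a,b\}$ are $\emptyset,\{a\},\{b\},\{a,b\}$, respectively. Put
$$\Psi(\tau)=\begin{cases}\lambda_\alpha(\{a\})(w_a+w_{ab})^\gamma+\lambda_\alpha(\{b\})(w_b+w_{ab})^\gamma&(\text{type I}),\\[3pt] \lambda_\alpha(\emptyset)(w_\emptyset+w_a)^\gamma+\lambda_\alpha(\{a,b\})(w_a+w_{ab})^\gamma&(\text{type II}),\\[3pt] q\displaystyle\max_{0\le s\le w_a}\{(w_\emptyset+s)^\gamma+(w_a-s+w_{ab})^\gamma\}&(\text{type III}).\end{cases}\tag{5.2}$$

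Let $e_X$ denote the unit weight on $X$. In every case,
$$\Psi(te_X)=\lambda(X)t^\gamma,\tag{5.3}$$
where type III uses (5.1). Since distinct cells share at most one member, $\Psi$ does not depend on the choice of the cell.

The function $\Psi$ depends only on the weights on $\mathcal S$. By subadditivity of $t^\gamma$, it satisfies
$$\Psi(\tau)\le2q\sum_{X\in\mathcal S}\tau_X^\gamma,\qquad0\le\Psi(\tau+e_X)-\Psi(\tau)\le2q,\tag{5.4}$$
the latter whenever $\tau+e_X$ is supported on a chain.

**Lemma 5.3.** *With $\varepsilon=1/(4q)$, the function $g(p)=g_\rho(p)-\varepsilon\Psi(\tau(p))$ is submodular on $\mathbf Z^n$.*

*Proof.* A *chamber* is a set of the form $\{p\mid p(i_1)\ge\dots\ge p(i_n)\}$ for an ordering of $N$. It is a sublattice of $\mathbf R^n$ on which $g_\rho$ is linear.

**Claim.** $\Psi(\tau(p))$ is supermodular on each chamber.

[Proof of Claim] On the chamber, $\tau(p)$ is supported on the fixed chain $X_l=\{i_1,\dots,i_l\}$, and $\tau_{X_l}(p)=p(i_l)-p(i_{l+1})$. By Lemma 5.1, a single cell serves for the whole chamber.

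The members of an order-convex family are consecutive in this chain. Their total weight is therefore identically zero or a difference of two fixed coordinates. A concave function of such a difference is supermodular. This proves the claim for all cells other than that of type III, since the members of a cell that contain a given element, or that avoid it, again form an order-convex family.

Consider type III. If $b$ precedes $a$ in the ordering, then $w_a=0$ and the same argument applies. If $a$ precedes $b$, there are four fixed coordinates, not necessarily distinct, whose values $\xi_0\ge\xi_1\ge\xi_2\ge\xi_3$ satisfy
$$w_\emptyset=\xi_0-\xi_1,\qquad w_a=\xi_1-\xi_2,\qquad w_{ab}=\xi_2-\xi_3.$$
Hence
$$\Psi(\tau(p))=q\max\{(\xi_0-\xi)^\gamma+(\xi-\xi_3)^\gamma\mid\xi_2\le\xi\le\xi_1\}.$$
The maximand is supermodular in $(p,\xi)$. If $\xi$ and $\xi'$ are optimal for $p$ and $p'$, then $\min(\xi,\xi')$ and $\max(\xi,\xi')$ are feasible for $p\wedge p'$ and $p\vee p'$. The maximum is therefore supermodular. [End of Claim]

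We now verify (2.1).

Suppose that $p(i)\ne p(j)$. Order $N$ by decreasing values of $p$, placing $i$ and $j$ first among their respective ties. Since $p$ is integral, all four points of (2.1) lie in the corresponding chamber, and the Claim applies.

Suppose that $p(i)=p(j)=k$, and put $W=\{l\mid p(l)\ge k+1\}$. For an integer vector, $\tau_X$ counts the integer thresholds whose upper level set is $X$. The four points of (2.1) have the same upper level sets except at the threshold $k+1$, where these sets are $W$, $W+i$, $W+j$ and $W+i+j$. Let $\tau$ count the level sets at the other thresholds, ignoring $\emptyset$ and $N$. Each of them is contained in $W$ or contains $W+i+j$.

The inequality (2.1) now says that the defect of $(W;i,j)$ is at least $\varepsilon\Delta$, where
$$\Delta=\Psi(\tau+e_{W+i})+\Psi(\tau+e_{W+j})-\Psi(\tau+e_W)-\Psi(\tau+e_{W+i+j}).$$
By (5.4), $\varepsilon\Delta\le1$. It remains to show $\Delta\le0$ for the squares listed in Lemma 5.2. We may assume that some set of the square has the form $\widetilde S$, since otherwise $\Delta=0$.

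[Case (a)] The sets not containing $i^+$ do not affect $\Psi$. Thus
$$\Delta=\Psi(\tau+e_{\widetilde S})-\Psi(\tau+e_{\widetilde S+i}),\qquad(S,S+i)\in\mathcal E^+.$$
The support of $\tau$ and these two sets form a chain, so both values are computed in the same cell. For a link they are equal, by (L2) and the definition of $\Psi$. For the additional pair, a unit of weight moves from $w_\emptyset$ to $w_a$ in the type III formula. This cannot decrease the maximum, so $\Delta\le0$.

[Case (b)] Here
$$\Delta=\Psi(\tau+e_{\widetilde S+i})-\Psi(\tau+e_{\widetilde S}),\qquad(S,S+i)\in\mathcal E^-.$$
The same argument applies, since moving weight from $w_{ab}$ to $w_a$ cannot decrease the maximum either.

[Case (c)] All four values are computed in $\mathcal G_\alpha$, where $\alpha$ has type I or II. Each summand in (5.2) depends on the added set only through whether it contains $a$, or only through whether it contains $b$. Hence $\Delta=0$. □

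*Proof of Theorem 1.3 (i).* Extend $g$ to $\mathbf R^n$ by the standard formula (cf. [6, Ch. 7])
$$\bar g(p)=\int_0^1g(\lfloor p+\theta\mathbf 1\rfloor)\,d\theta.$$
This function is continuous and agrees with $g$ on $\mathbf Z^n$. It satisfies (LF1) by Lemma 5.3, because rounding commutes with $\wedge$ and $\vee$. It satisfies (LF2) because $g(p+\mathbf 1)=g(p)+\rho(N)$. By Theorem 2.1 (iv) and continuity, it is convex. Thus $\bar g$ is L-convex, and $f=\bar g^\bullet$ is M-convex.

Since $\int_0^1\lfloor p+\theta\mathbf 1\rfloor\,d\theta=p$, the supremum defining $f$ may be restricted to integer vectors. Hence $f(x)=+\infty$ unless $x(N)=\rho(N)$, and in that case
$$f(x)=\sup_\tau\Big\{\varepsilon\Psi(\tau)-\sum_X\tau_Xs_X(x)\Big\},$$
where $\tau$ runs over nonnegative integer weights supported on chains.

Taking $\tau=te_X$ and using (5.3) shows that $f(x)=+\infty$ for $x\notin D$. For $x\in D$, (5.4) gives
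$$f(x)\le\sum_{X\in\mathcal S}\ \sup_{t\ge0}\{2q\varepsilon t^\gamma-t\,s_X(x)\}\le C\sum_{X\in\mathcal S}s_X(x)^{-r}.\tag{5.5}$$
Therefore $\operatorname{dom}f=D$. In particular, $D$ is nonempty and $\overline D=\mathrm B(\rho)$. By Theorem 2.1 (ii), $D$ is not closed and (2.3) applies. The required bound follows from (5.5). □

### 5.3 The Lower Bound

For the function just constructed, $\bar g(t\chi_X)=t\rho(X)-\varepsilon\lambda(X)t^\gamma$ at nonnegative integers $t$. By (4.1), the submodular function and the family associated with it in Section 4.1 are our $\rho$ and $\mathcal S$. By Theorem 4.2 (iii), the same holds for every M-convex function with effective domain $D$.

*Proof of Theorem 1.3 (ii).* Let $f$ be any M-convex function with $\operatorname{dom}f=D$. Since $D$ is bounded, we may add a constant so that $\inf f=0$.

If $(S,S+i)\in\mathcal E^+$, then $\widetilde S$ and $\widetilde S+i-i^+$ form a modular pair by Lemma 5.2 (a). Their union is $\widetilde S+i$, and their intersection is not in $\mathcal S$. By (4.3), $h_{\widetilde S}\lesssim h_{\widetilde S+i}$.

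If $(S,S+i)\in\mathcal E^-$, then $\widetilde S+i$ and $\widetilde S+i^-$ form a modular pair by Lemma 5.2 (b). Their intersection is $\widetilde S$, and their union is not in $\mathcal S$. Hence $h_{\widetilde S+i}\lesssim h_{\widetilde S}$.

By (L1), the functions $h_X$ with $\lambda(X)=v>0$ therefore differ from each other by bounded amounts. Let $\eta_v$ be one of them.

Apply (4.3) to the squares in Lemma 5.2 (c). The blocks of types I and II give
$$2\eta_v\lesssim\eta_{2v}\lesssim2\eta_v\quad(v=1,2,4,\dots,q/2),\qquad\eta_{q+1}\lesssim\eta_1+\eta_q.\tag{5.6}$$

For the block of type III, put
$$Y_1=Y(\alpha_0,\emptyset)\cup I^+,\qquad Y_2=Y_1+a,\qquad Y_3=Y_2+b.$$
Apply the three parts of Lemma 4.3 in turn, with $R=Y_1+b$, $P=Y_2+b^-$ and $Q=Y_2-a^+$. The set $R$ has label $0$. The pairs $(Y_3,P)$ and $(Y_1,Q)$ are modular because of the additional members of $\mathcal E^-$ and $\mathcal E^+$. Neither $Y_3\cup P$ nor $Y_1\cap Q$ belongs to $\mathcal S$. We obtain
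$$2\eta_q(t)\lesssim H(tY_1+tY_3)\lesssim H(tY_1+tY_2)\lesssim h_{Y_2}(2t)\lesssim\eta_{q+1}(2t).\tag{5.7}$$

Together, (5.6) and (5.7) yield $2q\,\eta_1(t)\lesssim(q+1)\,\eta_1(2t)$. By (5.1), there is a constant $C_0$ such that
$$\eta_1(2t)\ge2^\gamma\eta_1(t)-C_0\qquad(t\ge0).$$
With $C_1=C_0/(2^\gamma-1)$, this reads
$$\eta_1(2t)-C_1\ge2^\gamma\{\eta_1(t)-C_1\}.$$
Since $\eta_1$ is unbounded, the expression in braces is positive at some $t_0>0$. Iterating from $t_0$ and using monotonicity gives $\eta_1(t)\ge c_1t^\gamma-C_2$ for all $t\ge0$, with $c_1>0$. By (5.6) and (5.7), a bound of this form holds for every positive label. Thus
$$h_X(t)\ge c_2t^\gamma-C_3\qquad(X\in\mathcal S,\ t\ge0)$$
with $c_2>0$.

Finally, (4.2) gives, for $x\in D$ and $X\in\mathcal S$,
$$f(x)\ge\sup_{t\ge0}\{h_X(t)-t\,s_X(x)\}\ge c_3\,s_X(x)^{-\gamma/(1-\gamma)}-C_3$$
with $c_3>0$. Choose $X\in\mathcal S$ with the least slack and apply (2.3). Since $\gamma/(1-\gamma)=r$, this is the asserted bound. □
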